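\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Re}{{\rm Re}\,}
\renewcommand{\i}{{\rm i}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\cc}{{\rm c.c.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\J}{{\sf J}}
\newcommand{\W}{{\sf W}}
\newcommand{\Q}{{\sf Q}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}

\begin{document}

\title{\bf Hebbian imprinting and retrieval of $N/2$ correlated phase patterns in strongly coupled oscillatory networks}
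\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network of $N$ excitatory-inhibitory pairs with spike-timing-dependent plasticity that Scarpetta, Li and Hertz analyzed for a few nearly orthogonal patterns. Their rule is local and additive and uses pairwise, signed synapses. We prove that its crosstalk can be made arbitrarily small. It suffices that the excitatory-to-excitatory learning kernel be strong and net depressing, and that a differential relation tie the excitatory-to-inhibitory kernel to it.

Take any $P\le N/2$ phase patterns that are linearly independent together with their conjugates, and imprint them at nonresonant frequencies. With compressive interneurons, just above the oscillation threshold, they become stable limit cycles. Each cycle replays its pattern with arbitrarily small error, in the inhibitory potentials and in the recurrent excitatory current. Almost every state in a neighborhood of rest containing the cycles converges to one of them. For a particular nearly linear activation function and rationally independent frequencies, this holds in the whole state space.

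For random patterns at any load $P/N$ below $1/2$, synaptic strength and tuning precision polynomial in $N$ suffice. A cue in Gaussian noise is then recognized down to the optimal order of overlap, $\sqrt{\log N/N}$. Conversely, for even $N$, kernels that preserve the resonances of all independent pairs of patterns, at three or more frequencies, must be asymptotically strong and obey the same relation at those frequencies. Such kernels cannot resonate with more than $N/2$ generic patterns.
\end{abstract}

\section{Introduction}

Activity in the hippocampus and the olfactory cortex is rhythmic, and cortical synapses change according to the order and spacing of pre- and postsynaptic spikes \cite{markram,bipoo}. Phase relations between oscillating cells can therefore be written into the synapses. Scarpetta, Li and Hertz (SLH) \cite{SLH} built a model of memory on this observation. It is an excitatory-inhibitory (E-I) network with two kinds of plastic synapse, each with its own learning kernel. They showed that suitable kernels make it resonate with the imprinted patterns, and they suggested that memories kept at different frequencies need not interfere. Their analysis treats the patterns as orthogonal, which restricts it to uncorrelated patterns whose number $P$ is negligible compared with the size $N$ of the network.

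The obstacle beyond that regime is crosstalk. In the Hopfield model, crosstalk limits approximate recall to about $0.14N$ random patterns \cite{AGS} and exact recall to order $N/\log N$ \cite{McEliece}. For phase patterns the first figure is about $0.04N$ \cite{Cook}. Spike-timing rules at extensive load have been studied numerically \cite{SCG}. Recently Aguilera and De Martino \cite{AD} found, by dynamical mean-field theory, that a spread of frequencies raises the capacity of a spin network to about $0.27N$ random patterns, two per limit cycle, with a finite recall error.

The known ways of removing crosstalk change the learning rule. The pseudoinverse rule \cite{PGD,Aoyagi} handles correlated patterns, but it requires a matrix inversion or repeated error-correcting passes through all the patterns \cite{DO,ST}. Closest to the present work, Baird \cite{Baird1,Baird2} stored $n/2$ periodic attractors in $n$ units with no spurious attractors. His construction uses higher-order synapses, and it reduces to a local additive rule when the patterns are orthonormal.

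Here we keep the architecture and the rule of SLH and vary the kernels. We ask three questions. (1) Which kernels give resonances that survive correlations between patterns? (2) How many patterns can such kernels store? (3) Does the nonlinear network then recall single patterns, or does it settle into mixtures?

Section 2 presents the model. Section 3 treats the first two questions in the linearized network. Such kernels must be strong, and they must balance excitation against inhibition at each imprinting frequency. If they are also net depressing they do work, and their capacity for generic patterns is exactly $N/2$ (for even $N$). Section 4 contains the main result, Theorem~\ref{main}. Just above threshold, independent phase patterns with nonresonant frequencies become stable limit cycles, which attract almost every state near rest. Section 5 treats noisy cues and, for a special activation function, arbitrary initial states. In the final section we discuss the origins of the method and the price of the results, which is strong, signed and accurately tuned synapses.

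\section{The model}

The network has $N$ excitatory and $N$ inhibitory units. Their potentials $\bu,\bv\in\mathbb R^N$, measured from the resting point, obey \cite{SLH}
\begin{align}
\dot\bu&=-\alpha\bu-\beta g_v(\bv)+\J g_u(\bu)+\bI,\label{equ}\\
\dot\bv&=-\alpha\bv+(\gamma+\W)g_u(\bu).\label{eqv}
\end{align}
The constants $\alpha,\beta,\gamma>0$ describe the leak and the local E-I loop, and $\bI$ is the input. The learned matrices $\J$ and $\W$ hold the E-to-E and E-to-I synapses. As in Sections 3 and 4 of \cite{SLH}, they may have entries of either sign. We keep their diagonal terms.

The activation functions act on each component. They are smooth and odd, with slope $1$ at the origin. A star denotes the conjugate transpose, and $|\cdot|$ is the Euclidean norm unless stated otherwise.

\subsection{Linearization}

For time dependence $\e^{st}$, put $\lambda=s+\alpha$. The linearized equations give $\beta\bv=\bI+(\J-\lambda)\bu$ and
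\begin{equation}
\Q(\lambda)\bu=\lambda\bI,\qquad \Q(\lambda)=D(\lambda)-\lambda\J+\beta\W,\qquad D(\lambda)=\lambda^2+\beta\gamma .\label{pencil}
\end{equation}
The eigenvalues $s$ of the network are the zeros of $\det\Q(s+\alpha)$.

\subsection{Nonlinearity}

In Section 4 we assume that the inhibitory activation is compressive (class I in the terminology of SLH):
\begin{equation}
g_v(v)=v-c_3v^3+O(v^5),\qquad c_3>0.\label{classI}
\end{equation}
An example is $\tanh v$. No further condition is placed on $g_u$.

\section{Learning, resonance, and constraints on the kernels}

\subsection{Learning mode}

Pattern $\mu$ is an input $\bxi^\mu\e^{-\i\omega_\mu t}+\cc$, with $\bxi^\mu\in\mathbb C^N$ and $\omega_\mu>0$. We call it a {\it phase pattern} if $|\xi^\mu_i|=1$ for all $i$. It is presented once, while $\J$ and $\W$ are ineffective. Each synapse accumulates the product of its pre- and postsynaptic activities, weighted by a kernel $A_J(\tau)$ or $A_W(\tau)$ of the time lag.

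Write $\lambda_\mu=\alpha-\i\omega_\mu$ and
\[
\tilde A_{J,W}(\omega_\mu)=\Big|\frac{\lambda_\mu}{D(\lambda_\mu)}\Big|^2\int A_{J,W}(\tau)\e^{-\i\omega_\mu\tau}\d\tau,\qquad
a_\mu=\tilde A_J(\omega_\mu),\qquad b_\mu=\frac{\beta\gamma\tilde A_W(\omega_\mu)}{\lambda_\mu}.
\]
We let pattern indices $k$ run over $\pm1,\dots,\pm P$. A change of sign conjugates $\bxi^k$, $\lambda_k$, $a_k$ and $b_k$, and $\omega_{-k}=-\omega_k$. Greek indices are positive. The weights derived in Section 3.1 of \cite{SLH}, which we take as the definition of the rule, are
\begin{equation}
\J=\frac1N\sum_k a_k\bxi^k\bxi^{k*},\qquad \beta\W=\frac1N\sum_k b_k\bxi^k\bxi^{k*}.\label{rule}
\end{equation}

We call the patterns {\it independent} if the $2P$ vectors $\bxi^k$ are linearly independent. They may still be strongly correlated. For $P\le N/2$ almost every set of phase patterns is independent, since the Gram determinant is analytic in the phases and is nonzero for $\xi_j^\mu=\e^{2\pi\i(\mu-1/2)j/N}$.

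\subsection{Constraints on the kernels}

SLH tune the kernels so that each pattern gives a nearly undamped mode at its imprinting frequency. We use a weak form of this requirement. Fix distinct frequencies $\omega_1,\dots,\omega_P$. A sequence of kernel pairs is {\it resonant} on a set of patterns if the networks that have imprinted this set satisfy two conditions:
\begin{enumerate}
\item[(R1)] The largest real part of an eigenvalue has upper limit at most $0$.
\item[(R2)] For each pattern $\bxi^\mu$ in the set there are modes $(\bu,\bv)\e^{st}$ with $s\to-\i\omega_\mu$ and $\bxi^{\mu*}\bu\ne0$.
\end{enumerate}

\begin{theorem}\label{necessity}
Let $N\ge4$ be even and $P\ge3$. Suppose that a sequence of kernel pairs is resonant on every independent pair of phase patterns imprinted at two of the frequencies. Then for every $\mu$
\begin{equation}
|a_\mu|\to\infty,\qquad b_\mu/a_\mu\to\lambda_\mu,\qquad \limsup\Re a_\mu\le2\alpha.\label{forced}
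\end{equation}
If $P>N/2$, the sequence fails to be resonant on almost every set of $P$ phase patterns.
\end{theorem}

\begin{proof}
Put $T_k(\lambda)=\lambda a_k-b_k$. We use pairs of patterns of the form $({\bf p},\i{\bf p})$, where ${\bf p}\in\mathbb C^{N/2}$ has entries of modulus one. Each such pattern is orthogonal to the conjugate of any pattern of this form. The overlap $q=|\bxi^{\mu*}\bxi^\nu|/N$ can take any value in $[0,1)$, and the pair is then independent.

First take $q=0$. Then $\bxi^{\mu*}\Q=(D-T_\mu)\bxi^{\mu*}$, so by (R2) the quadratic $D-T_\mu$ has a root $\lambda_\mu'\to\lambda_\mu$. Hence
\begin{equation}
T_\mu(\lambda)=D(\lambda_\mu')+a_\mu(\lambda-\lambda_\mu').\label{Tform}
\end{equation}
Here $D(\lambda_\mu)\ne0$, because the zeros of $D$ are imaginary. The two roots of $D-T_\mu$ are zeros of $\det\Q$ and add up to $a_\mu$. So (R1) gives the third claim in (\ref{forced}).

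Now take $q=1/2$. Multiplying $\Q\bu=0$ by $\bxi^{\mu*}$ and by $\bxi^{\nu*}$ gives two equations for the overlaps of $\bu$. By (R2) their determinant vanishes at points $\lambda\to\lambda_\mu$. That is,
\[
(D-T_\mu)D=T_\nu\,[(D-T_\mu)+q^2T_\mu].
\]
Suppose that $a_\mu$ is bounded along a subsequence. By (\ref{Tform}), $D-T_\mu\to0$ and $T_\mu\to D(\lambda_\mu)\neq0$ at these points, so $T_\nu\to0$ there. Using (\ref{Tform}) for $\nu$, we find
\[
a_\nu\to D(\lambda_\nu)/(\lambda_\nu-\lambda_\mu)\qquad\mbox{for every }\nu\ne\mu .
\]
All the coefficients are thus bounded along the subsequence. We may therefore repeat the argument with a third index in place of $\mu$, which gives a different limit for $a_\nu$. This contradiction proves $|a_\mu|\to\infty$. The second claim follows from $b_\mu=\lambda_\mu'a_\mu-D(\lambda_\mu')$.

Finally let $P>N/2$. For a set $\cS$ of indices let $\Xi_\cS$ be the matrix with columns $\bxi^k/\sqrt N$, $k\in\cS$. Expansion in principal minors gives
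\[
\det\Q=\sum_{|\cS|\le N}D^{N-|\cS|}\det(\Xi_\cS^*\Xi_\cS)\prod_{k\in\cS}(-T_k).
\]
Pass to a subsequence and relabel so that $|a_1|\ge\dots\ge|a_P|$, and put $\cS_0=\{\pm1,\dots,\pm N/2\}$. Along a further subsequence each ratio $\prod_\cS a_k/\prod_{\cS_0}a_k$ has a finite limit $c_\cS$, which is zero if $|\cS|<N$. These choices do not depend on the patterns. By (\ref{forced}), $\det\Q/\prod_{\cS_0}a_k$ converges locally uniformly to
\[
p(\lambda)=\sum_{|\cS|=N}c_\cS\,|\det\Xi_\cS|^2\prod_{k\in\cS}(\lambda-\lambda_k).
\]
This polynomial has degree at most $N$. Resonance would make it vanish at all $2P>N$ points $\lambda_k$, and hence identically.

Consider, however, $p(0)$ as a trigonometric polynomial in the phases. The monomial $\prod_{\mu\le N/2}(\xi^\mu_{2\mu-1}\bar\xi^\mu_{2\mu})^2$ can come only from $\cS=\cS_0$. There it arises from exactly one term of the determinant times one term of its conjugate. Its coefficient is therefore nonzero, and $p(0)\ne0$ for almost all patterns.
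\end{proof}

\subsection{Balanced kernels}

Theorem~\ref{necessity} suggests the following choice. We call the kernels {\it balanced}, with parameter $\kappa>0$, if $b_\mu=\kappa\lambda_\mu a_\mu$ for all $\mu$. For a smooth, rapidly decaying $A_J$, this holds at all frequencies at once if
\begin{equation}
\beta\gamma A_W(\tau)=\kappa\Big(\alpha-\frac{\d}{\d\tau}\Big)^2A_J(\tau).\label{balance}
\end{equation}
We call the kernels {\it net depressing} if $\Re a_\mu<0$ for all $\mu$, that is, if $\int A_J(\tau)\cos\omega_\mu\tau\,\d\tau<0$. The antisymmetric part of $A_J$ is free. Neither condition refers to the patterns, and both persist if patterns are imprinted with unequal strengths.

Let the patterns be independent and let $E$ be the span of the $\bxi^k$. Subscripts $\|$ and $\perp$ denote components in $E$ and orthogonal to it. Let $\bta^k\in E$ be the dual vectors, with $\bta^{k*}\bxi^l=\delta_{kl}$. Balance is then the matrix identity
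\begin{equation}
\beta\W=\kappa\Lambda\J,\qquad \Lambda=\sum_k\lambda_k\bxi^k\bta^{k*}.\label{key}
\end{equation}
The real matrix $\Lambda$ has the patterns as exact eigenvectors. No synapse stores it, but it is the quotient of two Hebbian matrices.

We measure the coupling strength by the largest number $\Gamma$ such that
\begin{equation}
\Re\,\by^*\J\by\le-\Gamma|\by|^2\qquad(\by\in E).\label{gain}
\end{equation}
Let $s_{\min}$ and $s_{\max}$ be the extreme singular values of the matrix with columns $\bxi^k/\sqrt N$. For net depressing kernels, (\ref{rule}) gives
\begin{equation}
\Gamma\ge s_{\min}^2\min_\mu|\Re a_\mu|>0,\qquad \|\J\|\le s_{\max}^2\max_\mu|a_\mu|.\label{gainbound}
\end{equation}
A common factor in the two kernels multiplies $\Gamma$ and leaves $\|\J\|/\Gamma$ unchanged.

\subsection{Recall mode}

\begin{theorem}\label{linear}
Let independent complex patterns be imprinted with balanced, net depressing kernels, and consider the linearized network.

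{\rm(a)} Let $\kappa<1$; the frequencies need not be distinct. Suppose $\Gamma\ge2\Gamma_0$, where
\[
\Gamma_0=\frac{s_{\max}}{s_{\min}}\max_k\Big[|\lambda_k|+\frac{|\lambda_k|^2+\beta\gamma}{(1-\kappa)\alpha}\Big].
\]
Then the network is stable. With $\lambda=\alpha-\i\omega$, its response to $\bI\e^{-\i\omega t}$ satisfies $\bv_\perp=\gamma\bI_\perp/D(\lambda)$ and
\begin{equation}
|\beta\bv_\|-\bI_\|+{\bf Y}|\le\frac{2\Gamma_0}{\Gamma}|{\bf Y}|,\qquad
{\bf Y}=\sum_k\frac{\lambda}{\lambda-\kappa\lambda_k}(\bta^{k*}\bI)\,\bxi^k .\label{response}
\end{equation}

{\rm(b)} Let $\kappa=1$ and let the frequencies be distinct. Multiplying both kernels by a factor $C\to\infty$ gives a sequence that is resonant on the patterns.
\end{theorem}

\begin{proof}
On $E^\perp$ we have $\Q=D$, whose zeros give $\Re s=-\alpha$. On $E$, (\ref{key}) gives
\[
\Q=D-(\lambda-\kappa\Lambda)\J=(\lambda-\kappa\Lambda)(\lambda+{\sf H}-\J),
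\]
where ${\sf H}$ multiplies $\bxi^k$ by $\kappa\lambda_k+(\kappa^2\lambda_k^2+\beta\gamma)/(\lambda-\kappa\lambda_k)$.

(a) If $\Re\lambda\ge\alpha$, then $|\lambda-\kappa\lambda_k|\ge(1-\kappa)\alpha$, so $\|{\sf H}\|\le\Gamma_0$. By (\ref{gain}), $\lambda+{\sf H}-\J$ has an inverse of norm at most $2/\Gamma$. This proves stability. Equation (\ref{pencil}) becomes $(\lambda+{\sf H}-\J)\bu_\|={\bf Y}$. Hence $\beta\bv_\|=\bI_\|-{\bf Y}+{\sf H}\bu_\|$, which gives (\ref{response}).

(b) For each $\delta>0$, ${\sf H}$ is bounded on $\Re\lambda\ge\alpha+\delta$, so the same argument gives (R1). Write $\J=C\J_1$. On $E$, the matrix $\J_1$ is invertible and $\Q/C\to-(\lambda-\Lambda)\J_1$. By Hurwitz's theorem, $\det\Q$ has zeros tending to $\lambda_\mu$. Any limit $\bu$ of the corresponding unit null vectors has $\J_1\bu$ equal to a nonzero multiple of $\bxi^\mu$. By (\ref{rule}) this implies $\bxi^{\mu*}\bu\ne0$, so (R2) holds for large $C$.
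\end{proof}

Part (b) and Theorem~\ref{necessity} together fix the capacity at $N/2$, for even $N$, generic phase patterns, and kernels that tolerate correlations.

Part (a) describes interpolation. Let $\bI$ be any combination of the patterns that were imprinted at the driving frequency. Then ${\bf Y}=\bI/(1-\kappa)$, so for large $\Gamma$ the response is $\beta\bv\approx-\kappa\bI/(1-\kappa)$. This gain diverges as $\kappa\to1$, while the gains of patterns imprinted at other frequencies stay bounded. This is the separation by frequency that SLH proposed, now without orthogonality. The strength it needs depends on $N$ and $P$ only through $s_{\max}/s_{\min}$.

\section{Nonlinear analysis}

\subsection{Categorization}

For $\kappa>1$ and strong coupling all the patterns grow, and the nonlinearity makes them compete. We put $\kappa=1+\eps$ and $\bI=0$, and we measure potentials and currents in units of $\sqrt{\eps/(3c_3)}$.

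\begin{theorem}\label{main}
Fix $\alpha,\beta,\gamma,g_u$ and a function $g_v$ satisfying {\rm(\ref{classI})}. There is a constant $c$ with the following property. Let independent phase patterns $\bxi^1,\dots,\bxi^P$ be imprinted with balanced, net depressing kernels. Let $K\ge10N$ be such that $|\bta^k|$, $|\omega_k|$ and $\|\J\|/\Gamma$ are at most $K$, and such that
\begin{equation}
|\omega_j+\omega_k+\omega_l+\omega_m|\ge1/K\quad\mbox{unless the four indices cancel in pairs.}\label{nonres}
\end{equation}
Suppose that $0<\eps\le K^{-c}$ and $\Gamma\ge\eps^{-2}$. Let $\cB$ be the set of states with $|\bu|+|\bv|\le K$.

{\rm(a)} For each $\mu$ there is an exponentially stable limit cycle $\cC_\mu\subset\cB$, whose frequency $\Omega_\mu$ is within $\eps$ of $\omega_\mu$. On it, for a suitable origin of time, both $\bv(t)$ and $\J g_u(\bu(t))/\beta$ are within $\sqrt\eps$ of $\bxi^\mu\e^{-\i\Omega_\mu t}+\cc$

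{\rm(b)} From almost every state in $\cB$ the network converges to one of these $P$ cycles.

{\rm(c)} For an initial state in $\cB$ define the scores $\sigma_\nu=|\bta^{\nu*}(\beta\bv-\lambda_\nu\bu)|$. If $\sigma_\mu\ge1/K+\max_{\nu\ne\mu}\sigma_\nu$, the network converges to $\cC_\mu$. It is within $\sqrt\eps$ of $\cC_\mu$ for $t\ge\eps^{-2}$.
\end{theorem}

The hypotheses can be met for every independent set of phase patterns and almost every choice of frequencies. One chooses first $K$, then $\eps$, and then the common factor in the kernels. The kernels need no information about the patterns beyond a bound on their conditioning.

Some separation of the frequencies is necessary. Suppose two patterns are imprinted with the same frequency and strength, and that $\xi_j^2=\pm\i\xi^1_j$ with both signs occurring. Every real rotation of the pair $(\bxi^1,\bxi^2)$ is then another pair of phase patterns with the same $\J$ and $\W$. No dynamics could tell which pair had been imprinted.

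The rest of this section proves the theorem. We write $O^*(x)$ for a quantity bounded by $K^{c'}x$, where $c'$ depends only on $\alpha,\beta,\gamma,g_u,g_v$. Finitely many such bounds occur, and $c$ is chosen last. Thus any positive power of $\eps$ outweighs these powers of $K$ and factors of $\log(1/\eps)$. Derivatives of norms are right derivatives.

\subsection{Slow and fast variables}

In the new units $g_u(u)=u+\eps h_u(u)$ and $g_v(v)=v+\eps h_v(v)$. On sets of size $O^*(1)$, Taylor's theorem gives $h_u=O^*(1)$ and $h_v=-v^3/3+O^*(\eps)$, both in the $C^1$ norm. Both functions vanish at $0$.

The main step is the change of variable
\[
\bx=\bv-\kappa\Lambda\bu/\beta .
\]
By (\ref{key}), the large terms in (\ref{equ}) and (\ref{eqv}) cancel exactly:
\begin{equation}
\dot\bx=-\alpha\bx+\gamma g_u(\bu)+\kappa\Lambda g_v(\bv).\label{slow}
\end{equation}
Put $\by=\bu_\|$ and $\bz=(\bu_\perp,\bx_\perp)$. The full system is
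\begin{align}
\dot\bx_\|&=(\kappa\Lambda-\alpha)\bx_\|+(\gamma+\kappa^2\Lambda^2/\beta)\by+\eps\gamma h_u(\bu)_\|+\eps\kappa\Lambda h_v(\bv),\label{xpar}\\
\dot\by&=(\J-\alpha-\kappa\Lambda)\by-\beta\bx_\|+\eps\J h_u(\bu)-\eps\beta h_v(\bv)_\|,\label{ypar}\\
\dot\bu_\perp&=-\alpha\bu_\perp-\beta\bx_\perp-\eps\beta h_v(\bv)_\perp,\qquad
\dot\bx_\perp=-\alpha\bx_\perp+\gamma\bu_\perp+\eps\gamma h_u(\bu)_\perp .\label{perp}
\end{align}
We use the norm $|\bz|^2=\gamma|\bu_\perp|^2+\beta|\bx_\perp|^2$, in which the linear part of (\ref{perp}) contracts at rate $\alpha$.

Write $\bx_\|=\sum_kw_k\bxi^k$, with $w_{-k}=\bar w_k$, and $w=(w_1,\dots,w_P)$. Choose $B=O^*(1)$, $B\ge2$, that bounds $|w|$, $|\by|$ and $|\bz|$ on $\cB$. All estimates are made in the convex region $\cD$ where these three norms are at most $4B$. We will show that trajectories from $\cB$ never leave it.

Since $\bv-\bx_\|=O^*(|\by|+|\bz|)$, equation (\ref{xpar}) gives
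\begin{equation}
\dot w_\mu=-\i\omega_\mu w_\mu+\eps\lambda_\mu\Big(w_\mu-\frac13\sum_{k,l,m}t^\mu_{klm}w_kw_lw_m\Big)+R^0_\mu,\qquad
t^\mu_{klm}=\sum_i\bar\eta_i^\mu\xi_i^k\xi_i^l\xi_i^m .\label{weq}
\end{equation}
The remainder $R^0$ and its $w$-derivative are $O^*(\eps^2+\eps|\bz|+|\by|)$. Its $\bz$-derivative is $O^*(\eps)$ and its $\by$-derivative is $O^*(1)$.

By (\ref{nonres}), the only cubic terms that rotate at frequency $\omega_\mu$ are those in which $(k,l,m)$ is a permutation of $(\mu,\nu,-\nu)$. There are six for each $\nu\ne\mu$ and three for $\nu=\mu$. For these terms
\begin{equation}
t^\mu_{klm}=\sum_i\bar\eta^\mu_i\xi^\mu_i|\xi_i^\nu|^2=\bta^{\mu*}\bxi^\mu=1,\label{one}
\end{equation}
{\it whatever the patterns are}. We remove all the other terms by the substitution
\[
\zeta_\mu=w_\mu-\frac{\i\eps\lambda_\mu}{3}{\sum_{k,l,m}}'\;\frac{t^\mu_{klm}\,w_kw_lw_m}{\omega_\mu-\omega_k-\omega_l-\omega_m},
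\]
where the primed sum runs over those other terms. This map differs from the identity by $O^*(\eps)$ in $C^2$. It is therefore a change of coordinates on $\cD$, and its image contains $|\zeta|\le3B$. With $r_\mu=|\zeta_\mu|$ and $S=\sum_\mu r_\mu^2$ we obtain
\begin{equation}
\dot\zeta_\mu=-\i\omega_\mu\zeta_\mu+\eps\lambda_\mu(1-2S+r_\mu^2)\zeta_\mu+R_\mu .\label{normal}
\end{equation}
Here $R$ is the Jacobian of the substitution applied to $R^0$, plus a polynomial in $w$ and $\bar w$ with coefficients $O^*(\eps^2)$. So $R$ obeys the same bounds as $R^0$.

Let $\Delta$ denote the difference between two solutions in $\cD$. For some $M=O^*(1)$,
\begin{align}
\frac{\d}{\d t}|\Delta\bz|&\le-\frac\alpha2|\Delta\bz|+M\eps(|\Delta\zeta|+|\Delta\by|),\label{dz}\\
\frac{\d}{\d t}|\Delta\by|&\le-\frac\Gamma2|\Delta\by|+M\Gamma(\eps^2|\Delta\zeta|+\eps|\Delta\bz|).\label{dy}
\end{align}
The first inequality follows from (\ref{perp}). The second follows from (\ref{ypar}) and (\ref{gain}), using $\|\J\|\le K\Gamma$, $1\le\eps^2\Gamma$, and the fact that $h_u(\bu)$ does not depend on $w$. Since the resting state is a solution, both also hold without the $\Delta$'s.

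Consider a trajectory from $\cB$. As long as it stays in $\cD$,
\[
|\bz|\le B\e^{-\alpha t/2}+O^*(\eps),\qquad |\by|\le B\e^{-\Gamma t/2}+O^*(\eps\e^{-\alpha t/2}+\eps^2).
\]
Up to the time $t_0=(2/\alpha)\log(1/\eps)$, each $r_\mu$ therefore changes by only $O^*(\eps t_0)$. After that time
\begin{equation}
|\bz|=O^*(\eps),\qquad|\by|=O^*(\eps^2),\qquad|R|=O^*(\eps^2).\label{slaved}
\end{equation}

\subsection{Competition between patterns}\label{compete}

Let a prime denote the derivative with respect to the slow time $\eps\alpha t$. For almost all $t\ge t_0$, (\ref{normal}) and (\ref{slaved}) give
\begin{equation}
r_\mu'=r_\mu(1-2S+r_\mu^2)+O^*(\eps),\label{amp}
\end{equation}
and hence
\[
2S(1-2S)-O^*(\eps)\sqrt S\;\le\;S'\;\le\;2S(1-S)+O^*(\eps).
\]
The upper bound keeps $\sqrt S\le2B$, so the trajectory never leaves $\cD$. The lower bound gives $S'\ge S/2$ when $\eps\le S\le1/4$. Thus either $S<\eps$ for all $t\ge t_0$, or $S$ grows to $1/4$ and never falls below it again.

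In the second case put $\bar r=\max_\mu r_\mu$, and start from a time after which $1/\bar r=O^*(1)$. The function $\bar r$ also obeys (\ref{amp}) almost everywhere. So the ratios $q_\nu=r_\nu/\bar r$ satisfy
\[
q_\nu'=-\bar r^2q_\nu(1-q_\nu^2)+O^*(\eps).
\]
There is consequently a number $\delta=O^*(\eps)$, $\delta\ge\eps$, such that
\[
q_\nu'\le-\tfrac12\bar r^2q_\nu(1-q_\nu)\qquad\mbox{whenever }\delta\le q_\nu\le1-\delta .
\]
Once a ratio is at most $1-\delta$, it falls to $\delta$ within a slow time $O^*(\log(1/\eps))$ and never exceeds $\delta$ again.

Let $\cA$ be the set of indices whose ratio always exceeds $1-\delta$, and let $n=|\cA|$. Since some ratio equals $1$ at each time, $n\ge1$. When the other ratios have fallen, (\ref{amp}) becomes
\[
\bar r'=\bar r\,[1-(2n-1)\bar r^2]+O^*(\eps).
\]
After a further slow time $O^*(\log(1/\eps))$, we have for good
\begin{equation}
r_\mu=r_*+O^*(\eps)\ \ (\mu\in\cA),\qquad r_\nu=O^*(\eps)\ \ (\nu\notin\cA),\qquad r_*=(2n-1)^{-1/2}.\label{final}
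\end{equation}

For each set $\cA$, including the empty one, define the wider region
\[
\cN_\cA:\quad|r_\mu-r_*|\le\eps^{1/2}\ (\mu\in\cA),\quad r_\nu\le\eps^{1/2}\ (\nu\notin\cA),\quad|\bz|\le\eps^{1/2},\quad|\by|\le\eps^{3/2}.
\]
We have shown that every trajectory from $\cB$ eventually stays in one of the $\cN_\cA$.

Now assume the hypothesis of (c). Since $\beta|w_\nu(0)|=\sigma_\nu+O^*(\eps)$, the amplitude $r_\mu(t_0)$ exceeds all the others by at least $1/(2\beta K)$. Then $1/\bar r=O^*(1)$ from $t_0$ on, and $q_\nu(t_0)\le1-\delta$ for $\nu\ne\mu$. So $\cA=\{\mu\}$, and (\ref{final}) holds after a time $O^*(\eps^{-1}\log(1/\eps))\le\eps^{-2}$. The same argument applies to the initial state $\bu=0$, $\bv=\bxi^\mu+\cc$ Each $\cN_{\{\mu\}}$ therefore contains a forward trajectory satisfying (\ref{slaved}) and (\ref{final}).

\subsection{Mixture states and limit cycles}

It remains to compare solutions inside one region $\cN_\cA$. There, after enlarging $M$,
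\[
|\Delta R|\le M(\eps^{3/2}|\Delta\zeta|+\eps|\Delta\bz|+|\Delta\by|).
\]
We weight the fast variables by
\[
\rho=\frac{8M}{\Gamma}|\Delta\by|+\frac{40M^2}{\alpha}\eps|\Delta\bz| .
\]
Equations (\ref{dz}) and (\ref{dy}) then give
\begin{equation}
\dot\rho+|\Delta R|\le-2M|\Delta\by|-11M^2\eps|\Delta\bz|+O^*(\eps^{3/2})|\Delta\zeta|
\le-\frac\alpha4\rho+O^*(\eps^{3/2})|\Delta\zeta|.\label{rho}
\end{equation}

For $\mu\in\cA$ introduce the real coordinates
\[
\ell_\mu=\log(r_\mu/r_*),\qquad\psi_\mu=\arg\zeta_\mu+(\omega_\mu/\alpha)\ell_\mu .
\]
The second term in $\psi_\mu$ cancels the dependence of frequency on amplitude, so that $\dot\psi_\mu=-\omega_\mu+O^*(|R|)$. Let $X$ consist of these coordinates and the $\zeta_\nu$ with $\nu\notin\cA$. Up to an error vector $\cE$, equation (\ref{normal}) reads
\begin{equation}
\dot\ell_\mu=\frac{2\eps\alpha}{2n-1}\Big(\ell_\mu-2\sum_{\mu'\in\cA}\ell_{\mu'}\Big),\qquad
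\dot\psi_\mu=-\omega_\mu,\qquad
\dot\zeta_\nu=-\Big(\i\omega_\nu+\frac{\eps\lambda_\nu}{2n-1}\Big)\zeta_\nu .\label{local}
\end{equation}
This includes the case $n=0$.

The error has two sources. One is $\eps$ times terms of at least second order in the $\ell_\mu$ and $\zeta_\nu$, which are $O^*(\eps^{1/2})$. The other is $R$, multiplied by factors that are $O^*(1)$ in $C^1$. Hence $\cE=O^*(\eps^{3/2})$, and $|\Delta\cE|\le L|\Delta R|+O^*(\eps^{3/2})|\Delta X|$ for some $L=O^*(1)$. Since $|\Delta\zeta|=O^*(|\Delta X|)$, (\ref{rho}) gives
\begin{equation}
|\Delta\cE|+L\dot\rho\le-\frac\alpha4L\rho+O^*(\eps^{3/2})|\Delta X|.\label{master}
\end{equation}

\subsubsection*{The resting state and the mixtures}

Let $n\ne1$. The system (\ref{local}) has a subspace that expands at rate at least $\eps\alpha/P$. For $n=0$ it is the whole $\zeta$ space. For $n\ge2$ it consists of the vectors $\ell$ with zero sum. Its orthogonal complement is invariant and does not expand. Let $U$ and $V$ be the norms of the components of $\Delta X$ in these two subspaces. By (\ref{master}),
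\[
\frac{\d}{\d t}(U-V-2L\rho)\ge\frac{\eps\alpha}{P}U-2(|\Delta\cE|+L\dot\rho)\ge\frac{\eps\alpha}{P}U-O^*(\eps^{3/2})(U+V).
\]
If $U-V-2L\rho$ is positive, then $V<U$ and the right side is at least $\eps\alpha U/2P$. This quantity then grows exponentially for as long as both solutions stay in $\cN_\cA$. But $U$ is bounded there.

Consider the closed set of states whose forward trajectories stay in $\cN_\cA$. We have just shown that no two of its points differ only in the expanding coordinates. By Fubini's theorem it has measure zero. So do its preimages under the flow at all integer times. Almost every trajectory from $\cB$ therefore ends in a region with $n=1$.

\subsubsection*{Single patterns}

Let $\cA=\{\mu\}$. We use $\theta=-\psi_\mu/\omega_\mu$ as the time variable and compare solutions at equal $\theta$. The remaining coordinates $Z=(\ell_\mu,(\zeta_\nu),\by,\bz)$ obey
\[
\d Z/\d\theta=\phi\dot Z,\qquad\phi=-\omega_\mu/\dot\psi_\mu=1+O^*(\eps^{3/2}),
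\]
and this system is periodic in $\theta$.

Use the norm $\|\Delta Z\|=|\Delta X|+2L\rho$. From (\ref{ypar}), (\ref{perp}) and (\ref{local}) we have $\|\dot Z\|=O^*(\eps^{1/2})$; the weight $1/\Gamma$ in $\rho$ compensates for the size of $\J$. Also $\Delta\phi=O^*(|\Delta\cE|)$. For two solutions, labeled 1 and 2,
\[
\Delta(\phi\dot Z)=\phi_1\Delta\dot Z+\dot Z_2\Delta\phi,
\]
and the last term has norm at most $\phi_1|\Delta\cE|$. Inequality (\ref{master}) involves only two states and their velocities, so it applies to the first term. For $n=1$, (\ref{local}) contracts $\ell_\mu$ and the $\zeta_\nu$ at rate at least $\eps\alpha$. Hence
\begin{equation}
\frac{\d}{\d\theta}\|\Delta Z\|\le\phi_1\big[-\eps\alpha|\Delta X|+2(|\Delta\cE|+L\dot\rho)\big]\le-\frac{\eps\alpha}2\|\Delta Z\|.\label{contract}
\end{equation}

Take the forward trajectory found at the end of Section~\ref{compete}, and apply (\ref{contract}) to it and to its shift by one period in $\theta$. Its successive shifts form a Cauchy sequence, whose limit is a periodic orbit $\cC_\mu$. By (\ref{contract}), every trajectory that stays in $\cN_{\{\mu\}}$ converges to $\cC_\mu$. The orbit satisfies (\ref{slaved}) and (\ref{final}), so it lies in the interior of $\cN_{\{\mu\}}$, and (\ref{contract}) makes it exponentially stable. Any state satisfying (\ref{slaved}) and (\ref{final}) is within $O^*(\eps)$ of it. This proves (b) and (c).

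On $\cC_\mu$ we have $\dot\psi_\mu=-\omega_\mu+O^*(\eps^2)$, and $\omega_\mu\ge1/(4K)$ by (\ref{nonres}). Thus $\Omega_\mu=\omega_\mu+O^*(\eps^2)$ and, for a suitable origin of time,
\[
\bv=\bx_\|+O^*(\eps)=\bxi^\mu\e^{-\i\Omega_\mu t}+\cc+O^*(\eps).
\]
To estimate the current, apply (\ref{dy}) to the cycle and a small time shift of it, and let the shift tend to zero. This gives
\[
\max|\dot\by|\le2M(\eps^2\max|\dot\zeta|+\eps\max|\dot\bz|)=O^*(\eps^2).
\]
So $\bu$ and $\dot\bu$ are both $O^*(\eps)$, and (\ref{equ}) gives $\J g_u(\bu)=\beta\bv+O^*(\eps)$. This proves (a) and completes the proof of Theorem~\ref{main}. \qed

\section{Effects of noisy cues and large initial activity}

\subsection{Noisy cues}

A brief input pulse to the resting network sets $\bu(0)$ and leaves $\bv(0)=0$. The scores are then the moduli of the least-squares coefficients of the cue, weighted by $|\lambda_\nu|$. For random patterns this gives large basins of attraction.

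\begin{corollary}\label{random}
Fix $\delta_0>0$ and a compact band of positive frequencies. Fix a smooth, rapidly decaying kernel shape that is net depressing throughout the band. Let $P\le(1/2-\delta_0)N$, and draw all phases and frequencies independently and uniformly. Put $\eps=N^{-5c}$, let $A_J$ be $N^2\eps^{-2}$ times the fixed shape, and define $A_W$ by {\rm(\ref{balance})}.

With probability tending to one as $N\to\infty$, Theorem~\ref{main} applies with $K=N^5$. Moreover, there are constants $c_1,c_2>0$ such that the cue
\[
\bu(0)=m(\bxi^\mu+\cc)+{\bf e},\qquad\bv(0)=0,\qquad 1/N\le m\le1,
\]
leads to $\cC_\mu$ for every ${\bf e}$ with $|{\bf e}|\le c_1m\sqrt N$. If instead ${\bf e}$ has independent standard Gaussian components and $m\ge c_2\sqrt{\log N/N}$, the cue leads to $\cC_\mu$ with probability tending to one.
\end{corollary}

\begin{proof}
Each sum in (\ref{nonres}) whose indices do not cancel has a bounded density. So (\ref{nonres}) fails with probability $O(N^4/K)$.

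Next fix $\mu$. Let $\Pi$ be the real orthogonal projector on the complement of the span of the $\bxi^k$ with $k\ne\pm\mu$. Its rank $d$ exceeds $N-2P$. Put $G=\bxi^{\mu*}\Pi\bxi^\mu$ and $G'=(\bxi^\mu)^{\rm T}\Pi\bxi^\mu$. Then
\[
|\Pi\,\Re(\e^{\i\vartheta}\bxi^\mu)|^2=\tfrac12G+\tfrac12\Re(\e^{2\i\vartheta}G').
\]
The components of $\Re(\e^{\i\vartheta}\bxi^\mu)$ are independent, centered, bounded by $1$ and of variance $1/2$. For such a vector, the Hanson--Wright inequality \cite{RV} says that the left side is within $d/20$ of $d/2$, except with probability $2\e^{-c_0d}$ for an absolute constant $c_0>0$.

Taking $\vartheta=0,\pi/4,\pi/2,3\pi/4$ gives $G\ge0.9d$ and $|G'|\le0.15d$. The squared distance from $\bxi^\mu$ to the span of all the other $\bxi^k$ is $G-|G'|^2/G\ge d/2$. By a union bound, with probability tending to one the patterns are independent and
\[
|\bta^k|^2\le1/(\delta_0N)\qquad\mbox{for all }k.
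\]
Then $s_{\min}^{-2}\le N\sum_k|\bta^k|^2=O(N)$ and $s_{\max}^2\le2P$. By (\ref{gainbound}), $\|\J\|/\Gamma=O(N^2)$, and $\Gamma\ge\eps^{-2}$ for large $N$. So Theorem~\ref{main} applies.

The scores of the cue are $\sigma_\nu=|\lambda_\nu|\,|m\delta_{\mu\nu}+\bta^{\nu*}{\bf e}|$, and the $|\lambda_\nu|$ lie between two positive constants. Part (c) therefore applies if the cue lies in $\cB$ and $\max_\nu|\bta^{\nu*}{\bf e}|$ is at most a small constant times $m$. This maximum is at most $|{\bf e}|/\sqrt{\delta_0N}$, which gives the first claim. For Gaussian ${\bf e}$, with probability tending to one, the maximum is $O(\sqrt{\log N/N})$ and $|{\bf e}|\le2\sqrt N$. This gives the second.
\end{proof}

The order $\sqrt{\log N/N}$ cannot be improved by any device when $P$ is proportional to $N$. For a uniformly chosen $\mu$, the Gaussian cue carries at most $2m^2N$ nats about $\mu$. By Fano's inequality, reliable identification needs $(1-o(1))\log P$.

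\subsection{Large initial activity}

In the original units, $\cB$ is a small neighborhood of rest. For a general sigmoid we have not excluded attractors outside it. We can exclude them if the activation stays nearly linear at all amplitudes, although we then lose the polynomial bound on $1/\eps$.

\begin{theorem}\label{global}
In the setting of Theorem~\ref{main}, let the frequencies be rationally independent. Let $g_u(u)=u$ and, in the units of Section 4,
\[
g_v(v)=v-\tfrac13\eps\,v\min(v^2,v_0^2).
\]
If $v_0$ is large enough and $\eps$ is then small enough, depending on $K$, the patterns and the frequencies, the conclusions of Theorem~\ref{main} hold. Moreover, almost every state in $\mathbb R^{2N}$ converges to one of the cycles $\cC_\mu$.
\end{theorem}

\begin{proof}
Choose $v_0\ge3$ so that $|v_i|\le v_0$ on $\cD$. There the network agrees with one whose $g_v$ is cubic, and trajectories from $\cB$ stay in $\cD$. So Theorem~\ref{main} applies. The flow maps are bi-Lipschitz and preserve null sets. It thus suffices to show that every trajectory eventually stays in $\cB$. Constants in $O(\cdot)$ may now depend on everything except $\eps$, $\Gamma$ and the state.

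Since $h_v$ is globally Lipschitz and $h_u=0$, we have everywhere
\[
\dot w_\mu=-\i\omega_\mu w_\mu+\eps F_\mu(w)+R^0_\mu,\qquad F_\mu=\lambda_\mu\big(w_\mu+\bta^{\mu*}h_v(\bx_\|)\big),
\]
with $|R^0|\le M(\eps^2|w|+\eps|\bz|+|\by|)$ for a suitable $M$. Inequalities (\ref{dz}) and (\ref{dy}) also hold everywhere, with $w$ in place of $\zeta$. Define $\rho$ as before, taking the resting state as the second solution. The computation in (\ref{rho}) gives
\begin{equation}
\dot\rho+|R^0|\le-\frac\alpha4\rho+O(\eps^2)|w|,\qquad
\frac{\d}{\d t}(|w|+\rho)\le\eps f(w)+O(\eps^2)|w|.\label{glob}
\end{equation}
Here $f(w)=\Re\,w^*F(w)/|w|$, which is globally Lipschitz.

We average $f$ over the phases $\vartheta_\nu$ of the $w_\nu$. At site $i$, shift each $\vartheta_\nu$ by $\arg\xi_i^\nu$. This shows that
\[
\langle\bar w_\mu h_v(x_{\|,i})\rangle=\xi_i^\mu\,|w_\mu|\,\langle h_v(\chi)\cos\vartheta_\mu\rangle,\qquad\chi=2\sum_\nu|w_\nu|\cos\vartheta_\nu .
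\]
Now use $\bta^{\mu*}\bxi^\mu=1$, $\langle\chi^2\rangle=2|w|^2$ and $\chi h_v(\chi)\le12-2\chi^2$. We obtain
\[
|w|\,\langle f\rangle=\alpha\big(|w|^2+\tfrac12\langle\chi h_v(\chi)\rangle\big)\le\alpha(6-|w|^2).
\]
So $\langle f\rangle\le-\alpha|w|/3$ for $|w|\ge3$.

As functions of the phases, the quantities $f/|w|$ are uniformly bounded and equicontinuous. By Weyl's equidistribution theorem, their time averages along the free rotation $w_\mu\e^{-\i\omega_\mu t}$ converge uniformly to their phase averages. Fix $t_*$ so that the time average $\bar f(w)$ over $[0,t_*]$ is at most $-\alpha|w|/4$ whenever $|w|\ge3$.

Put $\cV=|w|+2\rho$. By (\ref{glob}), $\cV\le(1+O(\eps))\cV(0)$ on $[0,t_*]$, and there $w$ differs from the free rotation by at most $\rho(0)+O(\eps)\cV(0)$. Integrating both inequalities in (\ref{glob}) and adding them gives
\[
\cV(t_*)\le\cV(0)+\eps t_*\bar f(w(0))-\big(1-\e^{-\alpha t_*/4}-O(\eps)\big)\rho(0)+O(\eps^2)\cV(0).
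\]
Suppose $\cV(0)\ge4$. Then either $|w(0)|\ge3$, or $|w(0)|<3$ and $\rho(0)\ge\cV(0)/8$. In both cases $\cV$ falls by at least a fixed multiple of $\eps\cV(0)$. Iterating, we find that eventually $\cV\le5$ for good.

Inequalities (\ref{dz}) and (\ref{dy}) then make $\by$ and $\bz$ eventually $O(\eps)$. Also $|\bx_\||\le2\sqrt{NP}\,|w|<8N$. Since $K\ge10N$, the trajectory eventually stays in $\cB$.
\end{proof}

\section{Summary and Discussion}

\subsection{Summary}

We have shown that the one-shot Hebbian rule of SLH can store up to $N/2$ independent phase patterns, however correlated, with arbitrarily small crosstalk. Strong, balanced, net depressing kernels suffice. Strength and balance are also necessary in the sense of Theorem~\ref{necessity}.

One parameter sets the function of the network. For $\kappa<1$ the linearized network interpolates among the patterns that share the driving frequency. For $\kappa$ slightly above $1$, with nonresonant frequencies, the nonlinear network selects a single pattern from almost every state near rest.

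\subsection{Discussion}

Two identities carry the argument. Equation (\ref{key}) makes the pseudoinverse a quotient of the two learned matrices, and strong feedback carries out the division. Equation (\ref{one}) says that the competition which survives averaging does not depend on the patterns. The first needs two kinds of plastic synapse. The second needs distinct frequencies and has no counterpart in a static network.

Several ingredients are older. The use of a multiple Hopf bifurcation with a winner-take-all normal form as a memory is due to Baird \cite{Baird1,Baird2}. Our network has $2N$ units, so it holds half as many cycles per unit as his general construction. What it gains is that pairwise Hebbian synapses produce the normal form, for nonorthogonal patterns. Amplitude equations of the type (\ref{amp}) are familiar from laser mode competition \cite{Lamb} and from Haken's synergetic computer \cite{Haken}. The decoupling of oscillators by frequency is developed in \cite{HI}. Anti-Hebbian feedback forms projections in the novelty filter \cite{KO}, and the cancellation of strong excitation and inhibition is the basis of balanced networks \cite{vVS}. The recovery of vectors from two differently weighted sums of their outer products is Jennrich's method of tensor decomposition \cite{Harshman}. The normal form and cone arguments are standard.

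The results alter one conclusion of SLH. In most of their examples, a sharp resonance requires potentiation to dominate at E-to-E synapses. By (\ref{forced}), if resonance is to survive correlations, any net potentiation must be a vanishing fraction of the kernel. Net depression, which we have shown to work, has been observed at some cortical synapses \cite{Feldman}. We have not settled the boundary case of an exactly antisymmetric kernel. Equation (\ref{balance}) predicts the E-to-I kernel from the E-to-E one. For $\omega^2\approx\beta\gamma\gg\alpha^2$ and $\kappa\approx1$ it reduces to $\tilde A_W\approx-\tilde A_J$, the opposite-sign plasticity that SLH considered as a special case.

The theorems describe what the rule can do in principle, and their regime is far from physiological. The weights are signed and large. In the nonlinear results the balance is finely tuned, the cycles are small and recall is slow. Theorem~\ref{main} bounds these costs by powers of $K$ that we have not optimized, and it does not include noise during recall. The recalled pattern appears in the interneurons and in the recurrent excitatory current, while the excitatory potentials are only weakly modulated. Finally, the nonlinear results require patterns of uniform amplitude. It remains open how much of this performance survives with sign-constrained synapses and a tuning precision independent of $N$.

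\begin{thebibliography}{99}

\bibitem{markram} H.~Markram, J.~L\"ubke, M.~Frotscher and B.~Sakmann, Science {\bf 275}, 213 (1997).

\bibitem{bipoo} G.-Q.~Bi and M.-M.~Poo, J.~Neurosci. {\bf 18}, 10464 (1998).

\bibitem{SLH} S.~Scarpetta, Z.~Li and J.~Hertz, Hebbian imprinting and retrieval in oscillatory neural networks, Neural Comput. {\bf 14}, 2371 (2002); arXiv:cond-mat/0111034.

\bibitem{AGS} D.~J.~Amit, H.~Gutfreund and H.~Sompolinsky, Phys.~Rev.~Lett. {\bf 55}, 1530 (1985).

\bibitem{McEliece} R.~J.~McEliece, E.~C.~Posner, E.~R.~Rodemich and S.~S.~Venkatesh, IEEE Trans.~Inf.~Theory {\bf 33}, 461 (1987).

\bibitem{Cook} J.~Cook, J.~Phys.~A {\bf 22}, 2057 (1989).

\bibitem{SCG} S.~Scarpetta, A.~de~Candia and F.~Giacco, Storage of phase-coded patterns via STDP in fully-connected and sparse network: a study of the network capacity, arXiv:1009.1286 (2010).

\bibitem{AD} M.~Aguilera and D.~De~Martino, Storing infinite dynamical attractors in nonreciprocal associative neural networks, arXiv:2609.07341 (2026).

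\bibitem{PGD} L.~Personnaz, I.~Guyon and G.~Dreyfus, Phys.~Rev.~A {\bf 34}, 4217 (1986).

\bibitem{Aoyagi} T.~Aoyagi, Phys.~Rev.~Lett. {\bf 74}, 4075 (1995); arXiv:adap-org/9408001.

\bibitem{DO} S.~Diederich and M.~Opper, Phys.~Rev.~Lett. {\bf 58}, 949 (1987).

\bibitem{ST} F.~Sbravati and A.~Todri-Sanial, Learning rules for complex-valued patterns in networks of oscillators, arXiv:2608.30800 (2026).

\bibitem{Baird1} B.~Baird, A bifurcation theory approach to the programming of periodic attractors in network models of olfactory cortex, Adv.~Neural Inf.~Process.~Syst. {\bf 1}, 459 (NIPS 1988).

\bibitem{Baird2} B.~Baird, Associative memory in a simple model of oscillating cortex, Adv.~Neural Inf.~Process.~Syst. {\bf 2}, 68 (NIPS 1989).

\bibitem{RV} M.~Rudelson and R.~Vershynin, Hanson--Wright inequality and sub-gaussian concentration, Electron.~Commun.~Probab. {\bf 18}, no.~82 (2013).

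\bibitem{Lamb} W.~E.~Lamb, Phys.~Rev. {\bf 134}, A1429 (1964).

\bibitem{Haken} H.~Haken, {\it Synergetic Computers and Cognition} (Springer, 1991).

\bibitem{HI} F.~C.~Hoppensteadt and E.~M.~Izhikevich, {\it Weakly Connected Neural Networks} (Springer, 1997).

\bibitem{KO} T.~Kohonen and E.~Oja, Biol.~Cybern. {\bf 21}, 85 (1976).

\bibitem{vVS} C.~van~Vreeswijk and H.~Sompolinsky, Science {\bf 274}, 1724 (1996).

\bibitem{Harshman} R.~A.~Harshman, UCLA Working Papers in Phonetics {\bf 16}, 1 (1970).

\bibitem{Feldman} D.~E.~Feldman, Neuron {\bf 27}, 45 (2000).

\end{thebibliography}

\end{document}
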